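# A SHORT CONVERGENCE PROOF FOR ARBITRARY-ORDER BLOCK SIGNSGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the convergence theorem for **ABSignSGD** and its majority-vote variant (Anonymous, 2026, Theorem 3.4). Each step is charged once for the change it causes in the gradient of the idle coordinates. This replaces the original staleness analysis by one application of the Cauchy–Schwarz inequality. The proof removes the assumption of equal block sizes at no cost in the constant, and for $N$ equal blocks it improves the constant by a factor of order $\sqrt N$. The printed statement needs two corrections. Its norm must keep the same weights throughout each window of updates, as the original proof tacitly assumes, and a ceiling must be a floor when the number of agents is even. Counterexamples show that the statement is false if either correction is omitted.

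## 1 INTRODUCTION

Fine-tuning a large model takes less memory when only one block of parameters moves at a time and only gradient signs are kept. ABSignSGD (Anonymous, 2026) does both, and it permits any order of updates that visits all $N$ blocks in every $B$ steps. Theorem 3.4 of that paper, which we call *the source*, concerns an $L$-smooth function on $\mathbb R^d$, equal blocks and step size $\alpha$. It states that

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^{kB})\|_{\mathcal N}\le\frac{f(x^0)-f^*}{\alpha K}+\alpha Ld\,C_0,\qquad C_0=B\Big(1+\frac1{2N}\Big)-\frac{N+1}2, \tag{1}$$

where $\|\cdot\|_{\mathcal N}$ is a weighted $\ell_1$ norm. We know of no proof other than the source's. Three lines of earlier work bear on the result.

**(i) Sign descent.** Bernstein et al. (2018) analyzed SignSGD and majority vote. Safaryan & Richtárik (2021) introduced the weighted norm and proved the case of a single block. Our descent estimate and vote lemma are theirs, and we reprove both.

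**(ii) Block-by-block comparison.** The usual way to recover the full gradient is to compare each block gradient, at the time it is used, with its value at the start of the cycle. The difference is then bounded by the distance traveled (Beck & Tetruashvili, 2013; see Liu et al., 2026, Appendix G.5, for a recent instance). The source takes this route. It converts norms in each block, bounds $N$ path lengths, and maximizes the total waiting time over all schedules.

**(iii) Aggregate comparison.** Hong et al. (2017, Lemma 6.2 of the arXiv version) control convex block minimization by sums of squared differences of consecutive gradients. This is the closest precedent we know for our telescoping step. Sun & Hong (2015) and Cai et al. (2023) treat the errors of all blocks together through matrix norms.

Our proof sums the staleness error by *step* rather than by *block*. A sign step has a known maximum length, so one inequality bounds its effect on all idle coordinates, however long they have waited. Table 1 compares the two proofs.

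**Table 1:** The two proofs. The constant is the coefficient of $\alpha Ld$.

| | Source | This paper |
|---|---|---|
| Lemmas | four, plus a cited vote lemma | the vote lemma, proved here |
| Smoothness applied to | iterates up to $B-1$ steps apart | consecutive iterates |
| Path lengths and waiting times | estimated | not needed |
| Constant, arbitrary blocks | not covered | $B-N/2\le C_0$ |
| Constant, equal blocks | $C_0\ge B/2$ | $O(B/\sqrt N)$ |
| Equal blocks, $N=B=36$ | $18$ | $<6.3$ |

### 1.1 Contributions

(i) We prove the bound for both methods and all block sizes from two one-step estimates (Theorem 3.4). The complete proof is in Appendices A.1 and A.2.

(ii) We show that two literal readings of (1) are false, so we do not claim them (Section 4). Theorem 3.4 covers every case in which the source's argument is valid.

(iii) We show that the same proof allows the weights to be evaluated at $x^{kB}$ under an extra regularity condition (Proposition 3.5).

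## 2 THE ALGORITHM

### 2.1 Problem Setting

The aim is to minimize $f:\mathbb R^d\to\mathbb R$ using a random estimate $g(x)$ of $\nabla f(x)$.

**Notation:** The blocks $\pi_1,\dots,\pi_N$ partition $[d]=\{1,\dots,d\}$. We index coordinates by $j$, steps by $t$ and windows by $k$. Window $k$ consists of the steps $kB,\dots,kB+B-1$. We set $\operatorname{sign}(0)=0$.

### 2.2 ABSignSGD and Majority Vote

Fix $x^0\in\mathbb R^d$ and $\alpha>0$. At step $t$, an active block $A_t\in\{\pi_1,\dots,\pi_N\}$ is chosen, possibly at random and depending on the past. Then $n$ agents draw fresh independent copies $g^1,\dots,g^n$ of $g(x^t)$, and

$$x_j^{t+1}=\begin{cases}x_j^t-\alpha v_j^t,&j\in A_t,\\ x_j^t,&j\notin A_t,\end{cases}\qquad v_j^t=\operatorname{sign}\Big(\sum_{a=1}^n\operatorname{sign}(g_j^a)\Big). \tag{2}$$

ABSignSGD is the case $n=1$, and ABSignSGD-MV is the general case. We write $\mathbb E_t$ for expectation given the past and $A_t$. Each iterate takes finitely many values, so all expectations in the proof are finite.

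## 3 THEORETICAL ANALYSIS

### 3.1 Assumptions

The three assumptions are those of the source.

**Assumption 3.1** (Smoothness and lower bound). *The gradient $\nabla f$ is $L$-Lipschitz in the Euclidean norm, and $f\ge f^*$.*

**Assumption 3.2** (Success probabilities). *For all $x$ and $j$,*
$$\rho_j(x):=\mathbb P[\operatorname{sign}g_j(x)=\operatorname{sign}\nabla_jf(x)]>1/2.$$

Where $\nabla_jf(x)=0$, this requirement may be dropped and $\rho_j(x)$ given any value in $[1/2,1]$. The proofs are unaffected.

**Assumption 3.3** (Bounded update interval). *Any $B$ consecutive steps include an update of every block.*

In particular, $B\ge N$.

### 3.2 Convergence Results

**Definition 3.1** (Alignment norm). *Let $I$ be the regularized incomplete beta function, let $l=\lfloor(n+1)/2\rfloor$, and put*
$$w_j(x)=2I(\rho_j(x);l,l)-1\in[0,1].$$
*For $n=1$ this is $2\rho_j(x)-1$. Let $\tau(k,j)$ be the first step of window $k$ at which coordinate $j$ is active. The alignment norm of window $k$ is*
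$$\|u\|_{\mathcal N,k}=\sum_{j=1}^d w_j(x^{\tau(k,j)})\,|u_j|.$$

If the success probabilities do not depend on $x$, this is one fixed norm $\|\cdot\|_{\mathcal N}$. If they do, it is the norm that the source's argument requires. Its Lemma B.3 produces the weights at the time of the update, and the triangle inequality in its Lemma B.4 carries those same weights back to the start of the window.

**Theorem 3.4** (Convergence of ABSignSGD and ABSignSGD-MV). *Under Assumptions 3.1–3.3, for all $n,K\ge1$ and arbitrary block sizes,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^{kB})\|_{\mathcal N,k}\le\frac{f(x^0)-f^*}{\alpha K}+\alpha Ld\Big(B-\frac N2\Big). \tag{3}$$

*For equal blocks, $B-N/2$ may be replaced by*
$$\frac{B}{2N}+\frac{(B-1)\sqrt{N-1}}{N}.$$

Since
$$C_0=B-\frac N2+\frac{B-N}{2N}\ge B-\frac N2,$$
the theorem gives (1), in the norm of Definition 3.1, with the source's exact constant for every $N$ and $B$. The choice $\alpha=1/\sqrt K$ gives the rate $O(1/\sqrt K)$.

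One may instead want the weights evaluated at $x^{kB}$, as in the source's printed definition. Put
$$h_j(x)=w_j(x)|\nabla_jf(x)|,$$
so that this pointwise version of the norm is $\|h(x^{kB})\|_1$. Section 4 shows that bounding it requires an extra hypothesis. The following one suffices.

**Proposition 3.5** (Pointwise weights). *Suppose that Assumptions 3.1–3.3 hold, the blocks are equal, and $h$ is $\Lambda$-Lipschitz in the Euclidean norm. Then*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|h(x^{kB})\|_1\le\frac{f(x^0)-f^*}{\alpha K}+\frac{\alpha d}{N}\Big(\frac{LB}{2}+\Lambda(B-1)\sqrt{N-1}\Big). \tag{4}$$

*If each noise coordinate $g_j(x)-\nabla_jf(x)$ has a symmetric unimodal density that does not depend on $x$, one may take $\Lambda=2L$. In that case (1) holds with these pointwise weights whenever $N\ge15$.*

## 4 ABLATION STUDY

Definition 3.1 departs from the source's printed definition in two places. We undo each change in turn, with proofs in Appendix B.

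**Where the weights are evaluated.** A coordinate's sign can be reliable at the start of every window and almost random whenever that coordinate is updated.

**Proposition 4.1.** *Read the norm in (1) as $\|h(x^{kB})\|_1$. There are instances satisfying Assumptions 3.1–3.3, with $n=1$, $d=N=B=2$, $\alpha=L=1$ and unbiased $g$, in which the right side is at most $3$ and the left side is arbitrarily large.*

**How the number of votes is rounded.** The source prints $l=\lceil(n+1)/2\rceil$, whereas Safaryan & Richtárik (2021, Definition 2), whose vote lemma it invokes, use the floor. The two agree for odd $n$. For even $n$, the ceiling overstates the accuracy of the vote.

**Proposition 4.2.** *With $l=\lceil(n+1)/2\rceil$, inequality (1) can fail under Assumptions 3.1–3.3 for $n=2$ and $d=N=B=1$, even if the success probability is the same at every iterate.*

## 5 CONCLUSION

The convergence of ABSignSGD rests on two facts about a single step. The decrease of $f$ pays for the weighted gradient on the active block, up to the usual smoothness term. The gradient on all other coordinates moves by at most $\alpha Ld/2$ in $\ell_1$. Adding these over a window gives the theorem for every admissible order and every partition.

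## A CONVERGENCE PROOF

### A.1 Auxiliary Lemma

**Lemma A.1** (after Safaryan & Richtárik, 2021). *For $j\in A_t$, we have $\mathbb E_t[v_j^t\nabla_jf(x^t)]\ge w_j(x^t)|\nabla_jf(x^t)|$.*

*Proof.* We may assume $\nabla_jf(x^t)\ne0$. Write $\rho=\rho_j(x^t)$, and let $S\sim\mathrm{Bin}(n,\rho)$ count the correct votes. Treating zero votes as wrong gives $v_j^t\operatorname{sign}\nabla_jf(x^t)\ge\operatorname{sign}(2S-n)$.

For $n=2l-1$, the right side has mean $2\,\mathbb P[S\ge l]-1=w_j(x^t)$. Indeed, $\mathbb P[S\ge l]$ and $I(\rho;l,l)$ both equal the probability that the median of $2l-1$ independent uniform variables on $[0,1]$ is at most $\rho$.

For $n=2l$, use the familiar device of discarding one vote at random. This preserves a strict majority and breaks a tie fairly, so the mean is the same as for $2l-1$ votes. □

### A.2 Proof of Theorem 3.4

Let $m_t=|A_t|$, so that $\|x^{t+1}-x^t\|_2\le\alpha\sqrt{m_t}$. Define the progress on the active coordinates and the drift on the idle ones by

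$$P_t=\sum_{j\in A_t}w_j(x^t)|\nabla_jf(x^t)|,\qquad D_t=\sum_{j\notin A_t}|\nabla_jf(x^{t+1})-\nabla_jf(x^t)|.$$

**One step.** Smoothness gives $f(x^{t+1})\le f(x^t)-\alpha\sum_{j\in A_t}v_j^t\nabla_jf(x^t)+\alpha^2Lm_t/2$. By Lemma A.1,

$$\mathbb EP_t\le\frac{\mathbb E[f(x^t)-f(x^{t+1})]}{\alpha}+\frac{\alpha L}2\,\mathbb Em_t. \tag{5}$$

Cauchy–Schwarz on the $d-m_t$ idle coordinates gives

$$D_t\le\sqrt{d-m_t}\cdot L\alpha\sqrt{m_t}\le\frac{\alpha Ld}2. \tag{6}$$

**One window.** In window $k$, coordinate $j$ is idle before step $\tau=\tau(k,j)$, and

$$|\nabla_jf(x^{kB})|\le|\nabla_jf(x^\tau)|+\sum_{t=kB}^{\tau-1}|\nabla_jf(x^{t+1})-\nabla_jf(x^t)|.$$

Multiply by $w_j(x^\tau)\in[0,1]$. The first term on the right becomes the $j$-th term of $P_\tau$, and each remaining term is at most the $j$-th term of the corresponding $D_t$. Summing over $j$ gives, on every sample path,

$$\|\nabla f(x^{kB})\|_{\mathcal N,k}\le\sum_{t=kB}^{kB+B-1}P_t+\sum_{t=kB}^{kB+B-2}D_t. \tag{7}$$

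**Summation.** The sizes $m_t$ in a window total at most $(B-N+1)d$, because the $N$ first visits total $d$ and each other step contributes at most $d$. Take expectations in (7), insert (5) and (6), and sum over $k<K$. The values of $f$ telescope, leaving

$$\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^{kB})\|_{\mathcal N,k}\le\frac{f(x^0)-f^*}{\alpha}+K\alpha Ld\Big(\frac{B-N+1}2+\frac{B-1}2\Big).$$

Dividing by $K$ proves (3). For equal blocks, put $m_t=d/N$ in (5) and in the first bound of (6). The bracket then becomes $B/(2N)+(B-1)\sqrt{N-1}/N$. □

### A.3 Proof of Proposition 3.5

Replace $D_t$ by
$$D_t'=\sum_{j\notin A_t}|h_j(x^{t+1})-h_j(x^t)|\le\alpha\Lambda d\,\frac{\sqrt{N-1}}N,$$
where the bound follows as in (6). Telescoping $h_j$ from step $kB$ to step $\tau(k,j)$ gives (7), with $\|h(x^{kB})\|_1$ on the left and $D_t'$ on the right. Summing with (5) proves (4).

Now suppose the $j$-th noise coordinate has a fixed symmetric unimodal density, with distribution function $F$. Then $h_j(x)=u\psi(u)$, where
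$$u=|\nabla_jf(x)|,\qquad \psi(u)=2I(F(u);l,l)-1.$$
The function $F$ is concave and nondecreasing on $[0,\infty)$, and so is $I(\cdot;l,l)$ on $[1/2,1]$. Hence $\psi$ is concave and nondecreasing, with $\psi(0)=0$ and $\psi\le1$.

For $0\le a<b$, concavity gives $a\psi(b)\le b\psi(a)$. Therefore
$$0\le b\psi(b)-a\psi(a)\le(b-a)\big(\psi(a)+\psi(b)\big)\le2(b-a),$$
and $h$ is $2L$-Lipschitz.

Finally, $N\ge15$ implies $2\sqrt{N-1}/N\le1/2$. The last term of (4) is then at most $\alpha Ld\big(\frac B{2N}+\frac{B-1}2\big)$, which is at most $\alpha Ld\,C_0$ because $B\ge N$. □

## B DETAILS ON THE ABLATION STUDY

Both examples use $f(x)=\frac12\|x\|_2^2$, $f^*=0$ and $\alpha=L=1$. All coordinates start in $\mathbb Z+\frac12$ and stay there, so they never vanish.

### B.1 Proof of Proposition 4.1

Update coordinate 1 at even steps and coordinate 2 at odd steps. Let $x^0=(\frac12,R)$, where $R+\frac12$ is a positive even integer, and take an integer $K\ge R^2$. Define

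$$\theta(x)=\frac1K+\Big(1-\frac1K\Big)\cos^2\frac{\pi(x_1+x_2)}2,\qquad g(x)=\Big(x_1,\ \frac{\zeta x_2}{\theta(x)}\Big),$$

where $\zeta\in\{-1,1\}$ has mean $\theta(x)$. The estimator is unbiased and satisfies Assumption 3.2. At the iterates, $w_1=1$ and $w_2=\theta$.

Every step changes $x_1+x_2$ by $\pm1$. Thus $\theta(x^t)=1$ for even $t$, and $\theta(x^t)=1/K$ for odd $t$. At an odd step, $|x_2^{t+1}|\ge|x_2^t|-\zeta$, so $\mathbb E|x_2^{2k}|\ge R-k/K$. Also $|x_1^t|=\frac12$ throughout. Hence

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|h(x^{2k})\|_1\ge\frac12+R-\frac{K-1}{2K}>R.$$

Here $C_0=1$, so the right side of (1) equals $(R^2+\frac14)/(2K)+2\le3$. Since $R$ can be arbitrarily large, the claim follows. □

### B.2 Proof of Proposition 4.2

Take $x^0=11/2$, $K=11$ and $g(x)=2\zeta x$, where $\zeta\in\{-1,1\}$ and $\mathbb P[\zeta=1]=3/4$. Two agents move the iterate in the descent direction with probability $9/16$, move it in the opposite direction with probability $1/16$, and otherwise tie. Thus $\mathbb E|x^k|\ge11/2-k/2$, and the average of these lower bounds over $0\le k\le10$ is $3$.

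The ceiling gives $l=2$ and the weight $2I(3/4;2,2)-1=11/16$. The left side of (1) is therefore at least $33/16$. Since $C_0=1/2$, the right side is $11/8+1/2=30/16$. □
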